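# Quantitative Automata with Limit Aggregators Need Not Be Borel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantitative word automaton with the word aggregator $\mathsf{LimSup}$ maps an infinite word to the supremum of the values attained by infinitely many of its runs. A quantitative language automaton may integrate this function against a Borel probability measure. We ask whether the function is always Borel, and show that it is not. For every rational discount factor whose inverse is not an integer, there is a two-letter discounted-sum automaton of this kind whose words of positive value form a complete analytic set. Seven states suffice for the discount factor $2/7$. The proof encodes an arbitrary countable graph in a word, so that cliques correspond to sets of runs with equal value. Apart from this case and its dual, every combination of aggregators in the framework of Henzinger, Kebis, Mazzocchi, and Saraç yields functions of Baire class at most 2. In the exceptional case, expected values exist once the measure is completed. Over finite Markov chains with rational probabilities they are computable reals, by a nonuniform argument. Finally, for the same discount factors, strict comparison of two discounted-sum language automata is $\Pi^1_2$-complete when one uses the word aggregator $\mathsf{LimSup}$ and the other is probabilistic.

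## 1. Introduction

Discounted sum is topologically the simplest way to evaluate an infinite run. A finite prefix fixes the value up to an exponentially small error. Consequently, the nondeterministic, universal, and probabilistic variants of discounted-sum automata [CDH10] all define continuous functions on infinite words.

Henzinger, Kebis, Mazzocchi, and Saraç [HKMS25] separate three levels of aggregation. A *run aggregator* turns a sequence of weights into a number. A *word aggregator* combines the values of the runs on one word, which gives a quantitative word automaton (QWA). A *language aggregator* combines the values of the words produced by a system, which gives a quantitative language automaton (QLA). Besides infimum, supremum, and expectation, they introduce two *limit aggregators*, which discard every value that is attained only finitely many times. They analyze these for the run aggregators with finitely many possible values, and there each value is taken on an $\omega$-regular set of words.

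The semantics of a probabilistic QLA pushes a Borel measure forward along the function defined by its QWA. This presupposes that the function is Borel, which raises the following question.

> For which aggregators does every QWA define a Borel function?

One would expect the answer to be "all of them". The automata have no counters or stacks, and their runs on a word form a graph of bounded width. For discounted sum, the set of words on which a *given* value is attained infinitely often is indeed Borel. However, a limit aggregator asks whether *some* real number is attained infinitely often. We show that this quantifier over the reals cannot be eliminated.

The counterexample is a server that earns any reward in $\{0,\dots,6\}$ when it is on, earns nothing when it is off, and discounts by $2/7$. In terms of number expansions, we prove that the family of sets $S\subseteq\mathbb N$ for which some real has infinitely many representations
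$$\sum_{n\in S} d_n\,(2/7)^n,\qquad d_n\in\{0,\dots,6\},$$
is complete analytic.

| run aggregator $f$ | $g\in\{\mathsf{Inf},\mathsf{Sup}\}$ | $g=\mathbb E$ | $g\in\{\mathsf{LimInf},\mathsf{LimSup}\}$ |
|---|---|---|---|
| $\mathsf{Inf},\mathsf{Sup},\mathsf{LimInf},\mathsf{LimSup}$ | $\omega$-regular [HKMS25] | class 2 | $\omega$-regular [HKMS25] |
| $\mathsf{LimInfAvg},\mathsf{LimSupAvg}$ | class 2 | class 2 | class 2 |
| $\mathsf{DSum}_\lambda$, $1/\lambda\in\mathbb N$ | continuous | continuous | $\omega$-regular |
| $\mathsf{DSum}_\lambda$, $1/\lambda\notin\mathbb N$ | continuous | continuous | **can be non-Borel** |

*Table 1. Functions defined by QWAs with word aggregator $g$ (Theorems 3.5 and 4.4). "Class 2" means Baire class at most 2, and "$\omega$-regular" refers to the threshold languages.*

**Contribution and Overview.** Section 2 fixes the definitions. Section 3 contains the main construction. For every rational $\lambda$ with $1/\lambda\notin\mathbb N$, it gives a fixed automaton and turns each countable graph into a word. Some value is attained by at least $k+1$ runs on this word exactly when the graph has a clique with $k$ vertices, for finite and infinite $k$. Section 4 treats all other aggregators and completes Table 1.

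The last two technical sections concern QLAs. Section 5 shows that finite Markov chains do not expose the irregularity: the probability that some value is attained infinitely often is rational, and the expected value is a computable real. Section 6 uses the construction to prove a comparison problem for discounted-sum QLAs $\Pi^1_2$-complete. By contrast, comparison is in PSpace when all aggregators are among $\mathsf{Inf},\mathsf{Sup},\mathsf{LimInf},\mathsf{LimSup}$ [HKMS25]. None of the complexity results of [HKMS25] involves the non-Borel combination, so none is affected.

**Related Work.** Hunter, Pauly, Pérez, and Raskin [HPPR18] prove that nondeterministic mean-payoff automata recognize Borel languages, despite the quantifier over runs. Michaliszyn and Otop [MO20] study expected values of such automata over Markov chains. Neither paper has limit aggregators. Complete analytic languages and $\Pi^1_2$-complete problems are known for Büchi automata with two tapes or a counter [Fin03, Fin09, Skr18]. Those constructions use the second tape or the counter to follow a branch of a tree. Our non-Borel automaton has neither, and it has no acceptance condition.

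It is well known that discounted sums depend on whether $1/\lambda$ is an integer: their comparison is $\omega$-regular exactly in that case [BCV22]. For other rational discount factors, the target discounted-sum problem [BHO15] is the standard obstacle. Even so, the universality and exact-value problems of ordinary discounted-sum automata lie at the first level of the arithmetical hierarchy [Bok26].

Our digit set is that of the rational base number systems of Akiyama, Frougny, and Sakarovitch [AFS08], and Lemma 3.1 uses the usual residue argument for these systems. Simon and Xiao [SX26] study points with infinitely many codings in self-similar sets. There the same digits are available at every position. Here the input word decides where digits are available, and we determine the complexity of the resulting set of words. To our knowledge, this question has not been considered before.

## 2. Definitional Framework

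We follow [HKMS25]. A *weighted transition system* $\mathcal T$ has a finite alphabet $\Sigma$, a finite state set $Q$, an initial state $q_I$, and transitions $q\xrightarrow{\sigma:x}q'$ with rational weights $x$. Each state has a transition on each letter, and a transition is determined by its source, letter, and target. The transitions with a given source and letter carry positive rational probabilities that sum to 1. We omit these when they play no role. We write $M$ for the largest absolute value of a weight.

**Word Automata.** A QWA is a triple $\mathcal A=(g,f,\mathcal T)$. The run aggregator $f$ maps the weights $x_0x_1\dots$ of a run to its *value*. There are seven choices:

- $\mathsf{Inf}$, $\mathsf{Sup}$, $\mathsf{LimInf}$, and $\mathsf{LimSup}$;
- the lower and upper limits of the averages, $\mathsf{LimInfAvg}$ and $\mathsf{LimSupAvg}$;
- the discounted sum $\mathsf{DSum}_\lambda(x)=\sum_n\lambda^nx_n$, where $\lambda\in\mathbb Q\cap(0,1)$.

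We call $\lambda$ *integral* if $1/\lambda\in\mathbb N$.

For $g=\mathsf{Inf},\mathsf{Sup},\mathbb E$, the value $\mathcal A(w)$ is the infimum, supremum, or expectation of the values of the runs on $w$. Let $I(w)$ be the set of numbers that are the value of infinitely many runs on $w$, and call $w$ *rich* if $I(w)\ne\emptyset$. For $g=\mathsf{LimSup}$,
$$\mathcal A(w)=\begin{cases}\sup I(w)&\text{if $w$ is rich,}\\ \beta&\text{otherwise,}\end{cases}\qquad\text{where }\ \beta=\inf_{v\in\Sigma^\omega}(\mathsf{Sup},f,\mathcal T)(v).$$
We call $\beta$ the *default*. The aggregator $\mathsf{LimInf}$ is dual: negating the weights and exchanging infima with suprema negates the function. The *threshold languages* of $\mathcal A$ are $\{w\mid\mathcal A(w)>k\}$ and $\{w\mid \mathcal A(w)<k\}$ for $k\in\mathbb Q$.

**Language Automata.** A QLA is a pair $\mathbb A=(h,\mathcal A)$. We need two language aggregators. For $h=\mathsf{Inf}$, a nonempty language $L$ has the value $\mathbb A(L)=\inf_{w\in L}\mathcal A(w)$. For $h=\mathbb E$, a Borel probability measure $\mu$ has the value $\mathbb A(\mu)=\int\mathcal A\,d\mu$.

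**Topological Complexity.** We use the following standard facts [Kec95]. An *analytic* set is a projection of a Borel set. It is *complete* if every analytic subset of Cantor space is a continuous preimage of it, and then it is not Borel. The trees on $\mathbb N$ with an infinite branch form a complete analytic set. Analytic sets are *universally measurable*, that is, measurable for the completion of every Borel probability measure.

A real function on $\Sigma^\omega$ has *Baire class at most 2* if it is a pointwise limit of pointwise limits of continuous functions. Equivalently, its threshold languages are $\mathbf\Sigma^0_3$. This class is closed under uniform limits. The $\omega$-regular languages are $\mathbf\Sigma^0_3$, and they are effectively the languages definable in monadic second-order logic (MSO) [Tho90].

A general upper bound follows directly from the definitions.

**Proposition 2.1.** *Let $\mathcal A=(g,\mathsf{DSum}_\lambda,\mathcal T)$ with $g\in\{\mathsf{LimInf},\mathsf{LimSup}\}$. The set of rich words is analytic, and $\mathcal A$ is universally measurable.*

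*Proof.* By duality, let $g=\mathsf{LimSup}$. For $k\in\mathbb Q$, let $R_k$ be the set of words that have an infinite sequence of distinct runs with a common value above $k$. The value of a run is continuous, so $R_k$ is analytic. For small enough $k$, it is the set $R$ of rich words. The set $\{w\mid\mathcal A(w)>k\}$ equals $R_k$ if $\beta\le k$, and $R_k\cup(\Sigma^\omega\setminus R)$ otherwise. ∎

From now on, integrals are taken with respect to completed measures.

## 3. Constructing a Non-Borel Automaton

Let $\mathcal T_D$ be the system over $\{\mathtt{on},\mathtt{off}\}$ with states $0,\dots,D-1$, initial state $0$, and transitions
$$q\xrightarrow{\mathtt{on}\,:\,d}d,\qquad q\xrightarrow{\mathtt{off}\,:\,0}0\qquad(0\le q,d<D).$$
Its runs are the digit sequences that vanish at the $\mathtt{off}$ positions.

Write $\lambda=a/b$ in lowest terms. Up to and including Theorem 3.4, we assume
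$$a\ge2\qquad\text{and}\qquad b\ge4a-2.$$
The second condition is removed in Theorem 3.5. For $S\subseteq\mathbb N$, an *$S$-expansion* of a real $y$ is a sequence $d\in\{0,\dots,b-1\}^{\mathbb N}$ that vanishes outside $S$ and satisfies $\sum_nd_n\lambda^n=y$. Put
$$W=\frac{b-1}{1-\lambda},\qquad c=\frac{2b}{3},\qquad\varepsilon=\frac{2c-W}{4}.$$
The digits from position $s$ onward contribute at most $W\lambda^s$. The two assumptions give $b<W<4b/3$, and hence
$$0<\varepsilon<c/8,\qquad W=2c-4\varepsilon,\qquad 2b-W=c+4\varepsilon.\tag{1}$$

Our words alternate long blocks of $\mathtt{on}$ and $\mathtt{off}$. During an $\mathtt{on}$ block, two runs can change their difference only by a multiple of a very small mesh. During the next $\mathtt{off}$ block, the remaining residue grows relative to what later digits can repair. We choose the block lengths so as to place many such residues at once near $-c$, $0$, or $c$, in units of the current discount. By (1), a spread of $c$ can then be repaired and a spread of $2c$ cannot.

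### 3.1 Blocks and Residues

We first describe the sums available in one block. They lie on a lattice, and they fill it on an interval of length $(c+4\varepsilon)\lambda^s$.

**Lemma 3.1.** *Let $0\le s\le t$ and $\delta=a^s/b^t$. The map $(d_s,\dots,d_t)\mapsto\sum_{n=s}^td_n\lambda^n$ on strings of digits from $\{0,\dots,b-1\}$ is injective. Its image lies in $\delta\mathbb Z$ and contains $\delta\mathbb Z\cap[(W-b)\lambda^s,\,b\lambda^s)$.*

*Proof.* The sum equals $\delta N(d)$, where $N(d)=\sum_nd_na^{n-s}b^{t-n}$ is an integer. If $n$ is the last position where $d$ and $d'$ differ, then
$$N(d)-N(d')\equiv(d_n-d'_n)\,a^{n-s}b^{t-n}\not\equiv0\pmod{b^{t-n+1}}.$$
So the $b^{t-s+1}$ integers $N(d)$ form a complete residue system modulo $b^{t-s+1}$. Since $b^{t-s+1}\delta=b\lambda^s$, every $y\in\delta\mathbb Z$ differs from some sum $v$ by a multiple of $b\lambda^s$. We have $0\le v<W\lambda^s$. If $y$ lies in the stated interval, then $|y-v|<b\lambda^s$, and so $y=v$. ∎

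The residue of an earlier sum modulo $\delta$ is governed by $b^t$ modulo $a^s$. The next lemma shows that the choice of $t$ controls this power almost freely.

**Lemma 3.2.** *There is $\kappa\ge1$ such that, for every $s\in\mathbb N$ and every integer $u\equiv1\pmod{a^\kappa}$, the set $\{n\in\mathbb N\mid b^n\equiv u\pmod{a^s}\}$ contains an infinite arithmetic progression.*

*Proof.* Let $B>1$ be a power of $b$ with $a^2\mid B-1$. For each prime $\ell\mid a$ and each $n\geq1$, lifting the exponent gives $v_\ell(B^n-1)=v_\ell(B-1)+v_\ell(n)$. Hence the integers $(B^n-1)/(B-1)$ with $0\le n<a^s$ are pairwise incongruent modulo $a^s$. The powers of $B$ therefore cover all residues $1+(B-1)j$ with $j\in\mathbb Z$.

Take $\kappa\ge v_\ell(B-1)$ for all primes $\ell\mid a$. Then $\gcd(B-1,a^s)$ divides $a^\kappa$, so $u$ is one of these residues. Finally, $b^n$ is periodic modulo $a^s$. ∎

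Fix this $\kappa$, and fix $K\ge1$ with $6c\,a^{-K}<\varepsilon$. A *stage* is a triple $(t,s,x)$, where $t<s$ are integers, $s\ge 0$, and $x=(x_1,\dots,x_r)$ is a possibly empty vector of the form
$$x_i=\frac{a^{\nu_i}m_i}{b^t},\qquad \nu_i\in\mathbb N,\quad m_i\in\mathbb Z,\quad\gcd(m_i,a)=1,$$
with $\nu_{i+1}\ge\nu_i+K$ for $i<r$, and with $s\ge\nu_r+K+\kappa$ if $r\geq 1$.

Intuitively, the last block ended at $t$, the next one starts at $s$, and $x_i$ is the lead of the $i$th run over a reference run. Because the exponents $\nu_i$ are far apart, different base-$a$ digits of a power of $b$ control different leads. The exponents never change, so this control can be used again in every block.

**Lemma 3.3.** *Let $(t,s,x)$ be a stage with $r$ entries, let $H\in\{c,6c\}$, and let $\varphi\in\{-1,0,1\}^r$. One can compute integers $s'>t'\ge s+K+\kappa$ and a vector $x'\in\mathbb Q^r$ such that, with $\delta=a^s/b^{t'}$:*

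1. *$x'_i-x_i\in\delta\mathbb Z$ for all $i$;*
2. *$|\delta/\lambda^{s'}-H|<\varepsilon$, and $|x'_i/\lambda^{s'}-c\varphi_i|<\varepsilon$ for all $i$;*
3. *$8c\,\lambda^{s'}<\varepsilon\lambda^s$.*

*For any such choice, both $(t',s',x')$ and $(t',s',(x'_1,\dots,x'_r,\delta))$ are stages.*

*Proof.* Put $\nu_{r+1}=s-\kappa$ and consider the integers
$$u=1+\sum_{l=1}^rj_l\,a^{s-\nu_{l+1}},\qquad j_l\in\mathbb Z.$$
Each satisfies $u\equiv1\pmod{a^\kappa}$, and
$$\frac{u\,x_ib^t}{a^s}=m_ia^{\nu_i-s}+\sum_{l=1}^rj_l\,m_i\,a^{\nu_i-\nu_{l+1}}.\tag{2}$$
The terms with $l<i$ are integers. As $j_i$ varies, the term with $l=i$ runs modulo 1 through all multiples of $a^{\nu_i-\nu_{i+1}}$, which is at most $a^{-K}$. So we can choose $j_r,j_{r-1},\dots,j_1$, in this order, such that for each $i$ the number (2) is congruent modulo 1 to some $\theta_i$ with
$$|\theta_i-c\varphi_i/H|\le a^{-K}.$$
In particular, $|\theta_iH-c\varphi_i|<\varepsilon$.

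By Lemma 3.2, we have $b^{t'-t}\equiv u\pmod{a^s}$ for all $t'$ in an infinite arithmetic progression. Since $x_ib^t$ is an integer, these $t'$ satisfy
$$x_i/\delta=(x_ib^t)\,b^{t'-t}/a^s\equiv\theta_i\pmod1.$$
Setting $x'_i=\theta_i\delta$ gives Item 1.

As $a\ge2$ is coprime to $b$, the ratio $\log b/\log\lambda$ is irrational. Hence $\log\delta$ is dense modulo $\log\lambda$ along every tail of the progression. So there are arbitrarily large $t'$ in the progression, and integers $s'$, for which $H'=\delta/\lambda^{s'}$ is as close to $H$ as we wish. Since $x'_i/\lambda^{s'}=\theta_iH'$, this gives Item 2. Moreover, $\lambda^{s'-t'}=a^{s-t'}/H'$ tends to 0 as $t'$ grows. Thus $s'>t'$ and Item 3 hold for large $t'$. All the conditions are decidable, so exhaustive search finds a solution.

Finally, Item 1 gives $x'_ib^{t'}=a^{\nu_i}\bigl(m_ib^{t'-t}+n_ia^{s-\nu_i}\bigr)$ for some integer $n_i$, and the bracket is coprime to $a$. Also $\delta b^{t'}=a^s$. Together with $s'\ge s+K+\kappa$, this shows that both triples are stages. ∎

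### 3.2 Encoding Graphs

A *graph* is a simple undirected graph on the vertices $1,2,\dots$. We create one lead per vertex, using a block whose mesh is small enough to be repaired. We then test the leads, using blocks whose mesh is too large to be repaired. The tests send the leads of nonadjacent vertices to opposite sides of the reference run.

**Theorem 3.4.** *Let $\lambda=a/b$ in lowest terms, with $a\ge2$ and $b\ge4a-2$. There is a computable, and hence continuous, map $G\mapsto S_G$ from graphs to subsets of $\mathbb N$ such that, for every $k\in\mathbb N\cup\{\infty\}$, the following are equivalent:*

1. *$G$ has a clique with $k$ vertices.*
2. *Some real number has at least $k+1$ distinct $S_G$-expansions.*

*Proof.* Call a vector $\varphi$ with entries in $\{-1,0,1\}$ *admissible* if no edge $\{i,j\}$ of $G$ has $\varphi_i=1$ and $\varphi_j=-1$. Start from the stage with $t=-1$, $s=0$, and the empty vector. For $r=1,2,\dots$, *round* $r$ consists of the following applications of Lemma 3.3.

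- A *birth step*, with $H=c$ and $\varphi=0$, after which we append $\delta$ as the $r$th entry.
- One *test step*, with $H=6c$, for each admissible $\varphi\in\{-1,0,1\}^r$.

Number all steps consecutively by $n=0,1,\dots$. Step $n$ takes a stage with second component $s_n$ and vector $x^n$ to a stage $(t_n,s_{n+1},x^{n+1})$. Its mesh is $\delta_n=a^{s_n}/b^{t_n}$. Define
$$S_G=\bigcup_n\{s_n,\dots,t_n\}.$$
Round $r$ inspects only the first $r$ vertices, so the map is computable.

Pad each $x^n$ with zeros, and put $x^n_0=0$. Then
$$x_i^{n+1}-x_i^n\in\delta_n\mathbb Z\qquad\text{for all }i,n.\tag{3}$$
Moreover, for each $n$ there is an admissible $\psi$ with
$$|x_i^n/\lambda^{s_n}-c\psi_i|<\varepsilon\qquad\text{for all }i\geq 1.\tag{4}$$
Indeed, $\psi$ is zero initially, the $r$th unit vector after the $r$th birth step, and the tested vector after a test step.

**From cliques to expansions.** Let $C$ be a clique, and let $i$ range over $C\cup\{0\}$. An admissible vector does not take both values $1$ and $-1$ on $C$. By (4), the numbers $x_i^n$ therefore lie in an interval of length $(c+2\varepsilon)\lambda^{s_n}$. The increments $x_i^{n+1}-x_i^n$ thus form a finite subset of $\delta_n\mathbb Z$ whose diameter, increased by $\delta_n$, is at most
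$$(c+2\varepsilon)\lambda^{s_n}+(7c+3\varepsilon)\lambda^{s_{n+1}}<(c+3\varepsilon)\lambda^{s_n}.$$
Here we used Items 2 and 3 of Lemma 3.3. The interval of Lemma 3.1 has length $(c+4\varepsilon)\lambda^{s_n}$, so some $v_n\in\delta_n\mathbb Z$ translates all the increments into it.

Let $d^i$ be the digit sequence supported on $S_G$ whose sum over the $n$th block is $v_n+x_i^{n+1}-x_i^n$. Its sum before position $s_n$ is $v_0+\dots+v_{n-1}+x_i^n$. Since $x_i^n\to0$, all the $d^i$ are expansions of $\sum_nv_n$. They are distinct: if $j<i$, then immediately after the $i$th birth step we have $x^n_i>(c-\varepsilon)\lambda^{s_n}>x^n_j$.

**From expansions to cliques.** Let $G^+$ be $G$ with a new vertex $0$ adjacent to all others. Let $e_1,e_2,\dots$ be the unit vectors, let $e_0=0$, and put
$$Z=\{0\}\cup\{e_i-e_j\mid i\text{ and }j\text{ are adjacent in }G^+\}.$$
Take two $S_G$-expansions $d,d'$ of the same number, and let $\Delta_n=\sum_{p<s_n}(d_p-d'_p)\lambda^p$. The totals agree, and block sums lie on the lattice, so
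$$|\Delta_n|\le W\lambda^{s_n},\qquad\Delta_{n+1}-\Delta_n\in\delta_n\mathbb Z.\tag{5}$$

**Claim.** *There is a unique integer sequence $z=(z_1,z_2,\dots)$ with $\Delta_n=z\cdot x^n$ for all $n$, and it belongs to $Z$.*

*Proof of the claim.* We use induction on rounds. Suppose that $z_1,\dots,z_{r-1}$ are determined, that padded with zeros they form an element of $Z$, and that the identity holds up to the start of round $r$. This is trivially so for $r=1$.

Let $n$ be the birth step of round $r$. By (3) and (5), the number $\Delta_{n+1}-\sum_{i<r}z_ix_i^{n+1}$ is a multiple of $\delta_n=x_r^{n+1}$. This determines $z_r$ uniquely. Furthermore,
$$|z_r|\,\delta_n\le(W+2\varepsilon)\lambda^{s_{n+1}}=2(c-\varepsilon)\lambda^{s_{n+1}}<2\delta_n.$$
So $|z_r|\le1$, and $z=(z_1,\dots,z_r)$ satisfies $\sum_i|z_i|\le3$.

Now let $n$ be a test step of round $r$, with vector $\varphi$, and suppose that $\Delta_n=z\cdot x^n$. Again, $\Delta_{n+1}-z\cdot x^{n+1}$ is a multiple of $\delta_n$. Its absolute value is at most
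$$(W+3c+3\varepsilon)\lambda^{s_{n+1}}<5c\,\lambda^{s_{n+1}}<\delta_n,$$
so it is zero. From (5) we then get $c\,|z\cdot\varphi|\le W+3\varepsilon<2c$.

Thus $|z\cdot\varphi|\le1$ for every admissible $\varphi\in\{-1,0,1\}^r$. All vectors with entries in $\{0,1\}$ are admissible. Hence the positive entries of $z$ sum to at most $1$, and the negative entries sum to at least $-1$. So $z$ is $0$, $\pm e_i$, or $e_i-e_j$ with distinct $i,j\ge1$. In the last case $i$ and $j$ are adjacent, since otherwise $\varphi=z$ would be admissible with $z\cdot\varphi=2$. This completes the induction.

Every truncation of the infinite sequence $z$ lies in $Z$. So $z$ has at most two nonzero entries, and it lies in $Z$ itself. This proves the claim.

Write $z(d,d')$ for this sequence. Let $X$ be the set of all $S_G$-expansions of some number, and fix $d^*\in X$. By uniqueness, $z(d,d')=z(d,d^*)-z(d',d^*)$. If $z(d,d')=0$, then $d$ and $d'$ have the same block sums, so $d=d'$ by Lemma 3.1. The vectors $z(d,d^*)$ with $d\ne d^*$ are therefore distinct nonzero elements of $Z$, and their pairwise differences lie in $Z$.

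Two nonzero vectors $e_i-e_j$ and $e_{i'}-e_{j'}$ differ by an element of $Z$ only if $i=i'$ or $j=j'$. If any two pairs in a family agree in some coordinate, then all of them agree in the same coordinate. Up to a common sign, our vectors are thus $e_i-e_j$ for a fixed $j$ and for $i$ in some set $C$. Then $C\cup\{j\}$ is a clique of $G^+$ with $|X|$ vertices. Deleting the vertex $0$, if present, leaves a clique of $G$ with at least $|X|-1$ vertices. ∎

To cover every non-integral discount factor, we pass to a power of it.

**Theorem 3.5.** *For every non-integral $\lambda\in\mathbb Q\cap(0,1)$ there is $D$ such that, for $\mathcal A=(\mathsf{LimSup},\mathsf{DSum}_\lambda,\mathcal T_D)$, the set $\{w\mid\mathcal A(w)>0\}$ is complete analytic. This set consists of the rich words, and the trees with an infinite branch reduce to it by a computable map. For $\lambda=2/7$, one can take $D=7$.*

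*Proof.* Write $\lambda=a/b$ in lowest terms, so that $a\ge2$. Choose $m\geq 1$ with $b^m\ge4a^m-2$, and let $D=b^m$. For $\lambda=2/7$, we can take $m=1$.

The weights are nonnegative and $\mathtt{off}^\omega$ has only the zero run, so the default is $0$. On every word, exactly one run has value $0$. Hence $\mathcal A(w)>0$ iff $w$ is rich. This set is analytic by Proposition 2.1.

Identify the positive integers computably with the finite sequences of naturals. Given a tree, join two distinct sequences if both belong to the tree and one is a prefix of the other. The resulting graph $G$ has an infinite clique iff the tree has an infinite branch. Apply Theorem 3.4 to $\lambda^m$, and let $w$ carry $\mathtt{on}$ exactly at the positions $mn$ with $n\in S_G$. The runs on $w$ correspond bijectively to the $S_G$-expansions for $\lambda^m$, with the same values. So $w$ is rich iff $G$ has an infinite clique. ∎

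## 4. Bounding the Remaining Aggregators

We now show that Theorem 3.5 and its dual are the only exceptions. Two cases need an argument.

**QWAs with Integral Discount Factors.** Here equality of discounted sums is $\omega$-regular. It remains to express "infinitely many" in MSO, as is familiar from $\omega$-automatic structures [KL08].

**Proposition 4.1.** *If $\lambda$ is integral and $g\in\{\mathsf{LimInf},\mathsf{LimSup}\}$, then the threshold languages of $(g,\mathsf{DSum}_\lambda,\mathcal T)$ are effectively $\omega$-regular.*

*Proof.* Let $X$ consist of the weights of $\mathcal T$, the number $0$, and the threshold $k$. Represent the points of the compact set $\mathsf{DSum}_\lambda(X^\omega)$ by sequences over $X$. This set contains $k$ and all run values, and it is closed under nonempty suprema and infima. The order on representations is effectively $\omega$-regular [BCV22], after shifting and scaling $X$ into $\mathbb N$.

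By compactness, a set of runs is infinite iff it has an accumulation point. So $y\in I(w)$ iff there is a state sequence $\pi$ such that, for every $n$, some run on $w$ of value $y$ differs from $\pi$ but agrees with it up to time $n$. This is an MSO formula. Suprema and infima of definable sets of values are definable, and hence so are the default and the value of $w$. Comparing the latter with $k$ defines the threshold languages. ∎

**QWAs with Limit Averages.** Changing finitely many weights does not change a limit average. Infinite multiplicity then reduces to a Büchi condition, by a bounded-width argument of the kind used for ambiguity of Büchi automata [LP18]. Say that a run $\rho$ on $w$ *merges at $n$* if some run on $w$ has the same state as $\rho$ at time $n+1$ and a different state at time $n$.

**Lemma 4.2.** *For $f\in\{\mathsf{LimInfAvg},\mathsf{LimSupAvg}\}$, the set $I(w)$ consists of the values of the runs on $w$ that merge infinitely often.*

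*Proof.* If $\rho$ merges at $n$, follow the other run until time $n+1$ and $\rho$ afterwards. The resulting run has the value of $\rho$, and its last disagreement with $\rho$ is at time $n$. Infinitely many merges thus give infinitely many runs of that value.

For the converse, we show that only finitely many runs merge finitely often. Call two runs equivalent if they eventually agree. Suppose that $\rho$ does not merge at any $n\ge N$. A run that meets $\rho$ at a time $n\ge N$ then agrees with $\rho$ at all times from $N$ to $n$. So the class of $\rho$ is finite, and an inequivalent run meets $\rho$ only finitely often. Any finite family of pairwise inequivalent runs of this kind eventually occupies distinct states. Hence there are at most $|Q|$ such classes. ∎

To handle the averages, we sample them at geometrically spaced times. Old rounding errors then decay, and finite memory suffices for any fixed precision.

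**Proposition 4.3.** *If $f\in\{\mathsf{LimInfAvg},\mathsf{LimSupAvg}\}$ and $g\ne\mathbb E$, then $\mathcal A=(g,f,\mathcal T)$ has Baire class at most 2.*

*Proof.* By duality, let $g\in\{\mathsf{Sup},\mathsf{LimSup}\}$. For $g=\mathsf{Sup}$, call every run *good*. For $g=\mathsf{LimSup}$, call a run good if it merges infinitely often. By Lemma 4.2, $\mathcal A(w)$ is the supremum of the values of the good runs, or the default if there are none.

Fix $N\ge1$, and let $n_0=0$ and $n_{k+1}=n_k+1+\lfloor n_k/N\rfloor$. For a run, let $b_k$ be its total weight between times $n_k$ and $n_{k+1}$. Put $y_0=0$, and obtain $y_{k+1}$ by rounding $(n_ky_k+b_k)/n_{k+1}$ toward zero to a multiple of $N^{-2}$. All $y_k$ lie in the finite set $Y=[-M,M]\cap N^{-2}\mathbb Z$.

Since $n_k/n_{k+1}\le N/(N+1)$, induction shows that for $k\geq1$ the number $y_k$ is within $(N+1)/N^2\le2/N$ of the true average at time $n_k$. Between $n_k$ and $n_{k+1}$, the true average moves by at most $2M(n_{k+1}-n_k)/n_k$, which tends to $2M/N$. Define the *rounded value* of the run as $\liminf_ky_k$ or $\limsup_ky_k$, according to $f$. It is within $(2M+2)/N$ of the value of the run.

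Let $F_N(w)$ be the largest rounded value of a good run on $w$, or the default if there is none. Then $F_N\to\mathcal A$ uniformly. It remains to show that $F_N$ has Baire class at most 2.

Let $\Phi(w)_k$ be the set of tuples $(q,y,q',y',m)\in Q\times Y\times Q\times Y\times\{0,1\}$ for which some run on $w$ has a fragment between times $n_k$ and $n_{k+1}$ that leads from $q$ to $q'$, updates $y$ to $y'$ by the rule above, and contains a merge iff $m=1$. Whether a run merges at $n$ depends only on its transition at $n$ and on the first $n+1$ letters. So $\Phi$ is a continuous map into the infinite words over a finite alphabet.

Every run gives a chain of matching tuples that starts at $(q_I,0)$. Conversely, concatenating fragments turns every such chain into a run. A Büchi automaton reading $\Phi(w)$ can guess a chain and check that it is good and has a given rounded value. Hence $F_N$ has finite range, and its level sets are continuous preimages of $\omega$-regular languages. They are therefore $\mathbf\Sigma^0_3$. ∎

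Together with Theorem 3.5, these bounds answer our question.

**Theorem 4.4.** *Let $f$ be one of the seven run aggregators and $g$ one of the five word aggregators. If $f=\mathsf{DSum}_\lambda$ with $\lambda$ non-integral and $g\in\{\mathsf{LimInf},\mathsf{LimSup}\}$, then some QWA $(g,f,\mathcal T)$ is not Borel. In all other cases, every QWA $(g,f,\mathcal T)$ has Baire class at most 2.*

*Proof.* The first statement is Theorem 3.5 and its dual.

Let $g=\mathbb E$. On weights bounded by $M$, each $f$ has the form $\lim_m\lim_nf_{m,n}$, where the $f_{m,n}$ are uniformly bounded and each depends on finitely many weights. For example, for $\mathsf{LimSupAvg}$ take the largest average at the times $m,\dots,n$. The expectation of $f_{m,n}$ is continuous in the word, and dominated convergence gives the claim.

Let $g\ne\mathbb E$. For $f\in\{\mathsf{Inf},\mathsf{Sup},\mathsf{LimInf},\mathsf{LimSup}\}$, the function has finite range and $\omega$-regular level sets [HKMS25, Section 7.1]. For $f=\mathsf{DSum}_\lambda$ and $g\in\{\mathsf{Inf},\mathsf{Sup}\}$, it is continuous. Propositions 4.1 and 4.3 cover the rest. ∎

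## 5. Evaluating over Markov Chains

By Proposition 2.1, completing the measure gives the non-Borel automata an expected value. For finite Markov chains, this value is well behaved. The only irregular information is the set of states from which a suffix is rich, and a zero-one law shows that a finite path almost surely determines this set.

**Theorem 5.1.** *Let $\mathbb A=(\mathbb E,\mathcal A)$, where $\mathcal A=(g,\mathsf{DSum}_\lambda,\mathcal T)$ and $g\in\{\mathsf{LimInf},\mathsf{LimSup}\}$. Let $\mu$ be generated by a finite Markov chain with letter-labeled transitions and rational probabilities. Then the probability of the rich words is rational, and $\mathbb A(\mu)$ is a computable real.*

*Proof.* By duality, let $g=\mathsf{LimSup}$. Define $I_q(w)$ like $I(w)$, but with initial state $q$. By the pigeonhole principle,
$$I_q(\sigma w)=\bigcup_{q\xrightarrow{\sigma:x}q'}\bigl(x+\lambda I_{q'}(w)\bigr).\tag{6}$$
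Let $X(w)=\{q\mid I_q(w)\ne\emptyset\}$. For a finite word $u$ and $Y\subseteq Q$, let $\mathrm{Pre}_u(Y)$ be the set of states with a path on $u$ into $Y$. By (6), $X(uw)=\mathrm{Pre}_u(X(w))$.

Let $\pi_m$ be the distribution of $X(w)$ when the chain starts in state $m$. It exists by Proposition 2.1. Condition on a finite path of the chain with label $u$ and last state $m'$. The conditional distribution of $X(w)$ is the image of $\pi_{m'}$ under $\mathrm{Pre}_u$, so it depends only on the pair $(m',\mathrm{Pre}_u)$. There are finitely many such pairs. Call a pair *decisive for $Y$* if this distribution is the point mass at $Y$.

By Lévy's zero-one law, the conditional distributions converge almost surely to the point mass at $X(w)$. As they range over a finite set, they are eventually equal to it. So $\pi_m(Y)$ is the probability that the first decisive pair is decisive for $Y$. The pairs evolve as a finite Markov chain with rational probabilities, and hence $\pi_m(Y)$ is rational. A word is rich iff $q_I\in X(w)$, which proves the first statement.

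For the second, let $|u|=n$. If no path on $u$ leads from $q_I$ into $X(w)$, then $\mathcal A(uw)=\beta$. Otherwise, by (6), $\mathcal A(uw)$ is within $M\lambda^n/(1-\lambda)$ of the largest discounted sum of such a path. The default $\beta$ can be approximated with the same error by inspecting all words of length $n$. Average these approximations over the paths of length $n$ of the chain and over the distributions $\pi_{m'}$. The result is within $M\lambda^n/(1-\lambda)$ of $\mathbb A(\mu)$. A program that contains the finitely many rationals $\pi_{m'}(Y)$ can compute it for every $n$. ∎

This proof is not uniform. It shows that an approximation program exists for each automaton and chain, but it does not show how to find the numbers $\pi_m(Y)$.

## 6. Comparing Language Automata

The *strict comparison problem* asks, given QLAs $\mathbb A$ and $\mathbb B$ with the same alphabet and language aggregator $h$, whether $\mathbb A$ is strictly larger than $\mathbb B$ on every input. The inputs are the nonempty languages if $h=\mathsf{Inf}$, and the Borel probability measures if $h=\mathbb E$.

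Theorem 3.5 supplies an existential quantifier over infinite objects, and comparison adds a universal one. To exploit both, we need an automaton that singles out the words produced by the reduction. We obtain it from the classical simulation of polynomials by weighted automata (see [SS78]).

A *register checker* has finitely many registers over $\mathbb N$, all initially $0$. For each letter $\sigma$, it has an integer polynomial $P_\sigma$ in the registers and an affine update with coefficients in $\mathbb N$. Let $y^n$ be the register vector after $n$ letters of $w=w_0w_1\dots$. We call $w$ *correct* if $P_{w_n}(y^n)=0$ for all $n$.

**Lemma 6.1.** *From a register checker and a discount factor $\lambda$, one can construct $\mathcal B=(\mathbb E,\mathsf{DSum}_\lambda,\mathcal T')$ such that $\mathcal B(w)=0$ if $w$ is correct and $\mathcal B(w)<0$ otherwise.*

*Proof.* Let $d$ bound the degrees of the $P_\sigma$. Let $v^n$ be the row vector of the values at $y^n$ of all monomials of degree at most $2d$. There are matrices $A_\sigma$ over $\mathbb N$ and integer column vectors $\eta_\sigma$ with $v^{n+1}=v^nA_{w_n}$ and $P_\sigma(y^n)^2=v^n\eta_\sigma$. Let $N$ be an integer that exceeds all row sums of the $A_\sigma$.

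The states are the monomials and a sink with loops of weight $0$. The initial state is the constant monomial. On $\sigma$, state $i$ moves to $j$ with probability $A_\sigma(i,j)/N$, and to the sink with the remaining probability. All these transitions have weight $-\eta_\sigma(i)$. After $n$ letters, the monomial states have probabilities $v^n/N^n$. Hence
$$\mathcal B(w)=-\sum_n(\lambda/N)^nP_{w_n}(y^n)^2.\qquad∎$$

A checker can verify Diophantine certificates for longer and longer prefixes of a word. The limit aggregator will deal with the words that postpone a certificate forever.

**Theorem 6.2.** *Fix $\lambda\in\mathbb Q\cap(0,1)$ and $h\in\{\mathsf{Inf},\mathbb E\}$. Consider strict comparison of*
$$\mathbb A=(h,(\mathsf{LimSup},\mathsf{DSum}_\lambda,\mathcal T))\quad\text{and}\quad\mathbb B=(h,(\mathbb E,\mathsf{DSum}_\lambda,\mathcal T')).$$
*If $\lambda$ is non-integral, the problem is $\Pi^1_2$-complete, even for one fixed $\mathbb A$. If $\lambda$ is integral, it is in $\Pi^1_1$.*

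*Proof.* Let $\mathcal A$ and $\mathcal B$ be the underlying QWAs.

**Upper bounds.** The sets $R_k$ from Proposition 2.1 are uniformly $\Sigma^1_1$. The default is computable from $\mathcal T$, and $\mathcal B(w)$ is computable from $\mathcal T'$ and $w$. So the predicate $\mathcal A(w)>k$ is $\Delta^1_2$, and the predicate $\mathcal B(w)<k$ is arithmetical.

For $h=\mathsf{Inf}$, every nonempty language has a countable sublanguage with the same two infima. The comparison thus holds iff, for every sequence $(w^i)_i$ of words, there is a rational $k$ with $\mathcal A(w^i)>k$ for all $i$ and $\mathcal B(w^i)<k$ for some $i$. For $h=\mathbb E$, Dirac measures and strict monotonicity of the integral show that the comparison holds iff $\mathcal A(w)>\mathcal B(w)$ for all $w$. Both statements are $\Pi^1_2$. For integral $\lambda$, Proposition 4.1 makes $\mathcal A(w)>k$ arithmetical, so both are $\Pi^1_1$.

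**Hardness.** Let $\lambda$ be non-integral, and let $P\subseteq\mathbb N$ be $\Pi^1_2$-complete. By the normal form theorem [Rog67], there are trees $T(n,\xi)$, computable uniformly from $n\in\mathbb N$ and $\xi\in\{0,1\}^\omega$, such that $n\in P$ iff every $T(n,\xi)$ has an infinite branch. Apply the reduction of Theorem 3.5 to these trees, and let $L_n\subseteq\{\mathtt{on},\mathtt{off}\}^\omega$ be the set of words obtained as $\xi$ varies. Then
$$n\in P\iff\text{every word of $L_n$ is rich for }\mathcal T_D.\tag{7}$$
The set $L_n$ is closed, being a continuous image of Cantor space. Its finite prefixes are computably enumerable, uniformly in $n$.

Code finite words injectively by starting from $0$ and applying $z\mapsto2z+1$ for $\mathtt{off}$ and $z\mapsto2z+2$ for $\mathtt{on}$. Every computably enumerable relation is Diophantine [Mat93]. So there is an integer polynomial $U$ such that $x$ codes a prefix of a word in $L_n$ iff $U(n,x,y_1,\dots,y_m)=0$ for some $y_1,\dots,y_m\in\mathbb N$.

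Let $\Sigma=(\{\mathtt{on},\mathtt{off}\}\times\{0,\dots,m\})\cup\{\#\}$. The first components of a word without $\#$ form its *track*. A letter with second component $0$ is a *checkpoint*. Define a checker with registers $z,x,y_1,\dots,y_m$ as follows.

- The letter $\#$ has the polynomial $1$ and changes no register.
- Every other letter updates $z$ to the code of the track read so far.
- A letter with second component $i\ge1$ has the polynomial $0$ and increments $y_i$.
- A checkpoint has the polynomial $U(n,x,y_1,\dots,y_m)$. It copies the old value of $z$ to $x$ and resets all $y_i$ to $0$.

If a correct word has infinitely many checkpoints, then arbitrarily long prefixes of its track are prefixes of words in $L_n$. Its track therefore lies in the closed set $L_n$. Conversely, every word in $L_n$ is the track of such a correct word: before each checkpoint, count up to a witness for the current $x$. Let $\mathcal B$ be given by Lemma 6.1.

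Next, let $\mathcal U$ be the system with states $u_1,u_2,u_3$, initial state $u_1$, and the following transitions on letters other than $\#$.

- State $u_1$ may stay or move to $u_2$.
- State $u_2$ moves to $u_3$ with weight $1$ on a checkpoint, and stays otherwise.
- State $u_3$ is a sink.

All other weights are $0$. On a word with finitely many checkpoints, infinitely many runs have value $0$. On a word with infinitely many checkpoints, one run has value $0$, every other run has a value $\lambda^j$, and each $\lambda^j$ is attained finitely often. So a word without $\#$ is rich for $\mathcal U$ iff it has finitely many checkpoints.

Let $\mathcal T$ be the disjoint union of $\mathcal U$ and a copy of $\mathcal T_D$ that reads the track. Add a fresh initial state that copies the outgoing transitions of both initial states, with their weights increased by $1$. On $\#$, every state moves to $u_3$ with weight $0$. This defines $\mathcal A$, which does not depend on $n$.

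The word $\#^\omega$ shows that the default is $0$, so $\mathcal A\ge0$. On a word without $\#$, all runs have value at least $1$. Such a word has value at least $1$ if it is rich for one of the two components, and value $0$ otherwise.

If $n\notin P$, then by (7) some correct word with infinitely many checkpoints has a track that is not rich. Both automata give this word the value $0$. Its singleton, or its Dirac measure, refutes the comparison.

If $n\in P$, then $\mathcal A\ge1$ on all correct words, so $\mathcal A>\mathcal B$ everywhere. This settles $h=\mathbb E$. For $h=\mathsf{Inf}$, let $L$ be nonempty. If $L$ contains an incorrect word, then $\mathbb B(L)<0\le\mathbb A(L)$. Otherwise, $\mathbb B(L)=0<1\le\mathbb A(L)$. ∎

## 7. Conclusion

We determined which combinations of aggregators in the QLA framework always define Borel functions. The only failure arises from a limit word aggregator on top of a non-integral discounted sum. In that case, the lengths of the blocks of a two-letter word already encode the cliques of any countable graph. Expected values can still be defined by completing the measure, while strict comparison with probabilistic discounted-sum automata becomes $\Pi^1_2$-complete.

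Several questions remain open. Our hardness proof uses a second, probabilistic automaton, and we do not know whether universality of a single discounted-sum automaton with a limit aggregator lies outside the arithmetical hierarchy. We also do not know whether Theorem 5.1 can be made uniform, or how few states a non-Borel automaton can have.
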